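# Online Non-Linear Covering under Single-Point Smoothness: The Exact Polynomial Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kevi and Thắng [11] bound the robustness of online non-linear covering in terms of local smoothness and row sparsity, independently of the number $n$ of resources. Their smoothness condition evaluates each partial derivative at a different point. For monotone gradients, they replace it with a single-point condition. We determine what this simpler condition gives without monotone gradients.

Fix smoothness parameters $\lambda>1$ and $0<\mu<1$, and let $k>1+\mu$ solve $((k-1)/\mu)^{k-1}=\lambda$. For non-decreasing objectives, with fractional solutions charged by the multilinear extension and no limit on computation or row sparsity, the optimal competitive ratio is $n^{\theta\pm o(1)}$, where
$$\theta=\min\Big\{\frac{k(k-1)}{2k-1},\ \frac k3\Big\}.$$
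Constant row sparsity suffices to come arbitrarily close to this exponent, and two variables per constraint already force a polynomial ratio. With predictions, the same exponent is the optimal one for robustness at consistency $3(1+\lambda)$.

**2012 ACM Subject Classification** Theory of computation → Online algorithms

**Keywords and phrases** online covering, non-linear objectives, smoothness, lower bounds, predictions

## 1 Introduction

A competitive analysis for a whole class of objectives needs a hypothesis that limits their marginal costs. For covering problems, Thắng [16] proposed *local smoothness*, an inequality on the partial derivatives of the multilinear extension. Kevi and Thắng [11] used it to carry the learning-augmented primal-dual method of [4] over to non-linear objectives. For row sparsity $d$ and confidence parameter $\eta$, their main theorem states a robustness of $O\big(\frac{\lambda}{1-\mu}\ln\frac d\eta\big)$ for $\big(\lambda,\mu/\ln(1+2d^2/\eta)\big)$-locally-smooth objectives.

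The hypothesis appears in two forms in [11]. In their Definition 2, every derivative may be evaluated at its own point. In their Definition 3, all derivatives are evaluated at one point, and the gradient is assumed to be monotone. The single-point inequality is easier to verify, and it is the direct analogue of smoothness in games [14]. It is therefore natural to try to keep it and drop the monotonicity assumption. A preprint version of [16] states an $O\big(\frac{\lambda}{1-\mu}\ln d\big)$ guarantee under the single-point inequality alone [15, Theorem 2].

We show that no algorithm achieves this improvement, and we find the exact exponent of the loss.

### 1.1 Model

There is a set $\mathcal E$ of $n$ resources and a non-decreasing function $f:2^{\mathcal E}\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. Both are known in advance. Satisfiable constraints $\sum_e a^t_ex_e\ge1$ with non-negative coefficients arrive online. The row sparsity $d$ is the largest number of positive coefficients in a constraint.

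An algorithm maintains a feasible vector $x\in[0,1]^{\mathcal E}$ whose coordinates never decrease. It pays $F(x)$, where $F$ is the multilinear extension of $f$. The benchmark $\mathcal O(I)$ is the least value of $f$ on an integral solution of the input $I$. Randomized algorithms pay their expected cost against an oblivious adversary. Running time is not restricted.

In the setting with predictions, an oracle marks some resources whenever a constraint arrives. Let $Q_t$ be the set marked up to time $t$. If each $Q_t$ satisfies constraint $t$, then $\mathcal P(I)$ is the cost of the final marked set. Otherwise $\mathcal P(I)=\infty$. An algorithm is *$C$-consistent* if it always pays at most $C\cdot\mathcal P(I)$, and *$R$-robust* if it always pays at most $R\cdot\mathcal O(I)$.

### 1.2 Contribution

Fix $\lambda>1$ and $0<\mu<1$. Let $k$ be the unique number above $1+\mu$ with $((k-1)/\mu)^{k-1}=\lambda$. For $d\ge2$, define
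$$\theta_d(k)=\frac{k}{2+\Sigma_d/\Sigma_{d-1}},\qquad\text{where }\ \Sigma_i=\sum_{l=0}^{i-1}(k-1)^{-l}.$$
Since $\Sigma_d/\Sigma_{d-1}=1/(k-1)+1/\Sigma_{d-1}$, these exponents increase with $d$, from $\theta_2(k)=\frac{k(k-1)}{3k-2}>0$ to the limit
$$\theta=\begin{cases}\dfrac{k(k-1)}{2k-1}&\text{if }k\le2\text{, that is, }\lambda\mu\le1,\\[2mm] k/3&\text{otherwise.}\end{cases}$$

▶ **Theorem 1.** *(Informal) For single-point $(\lambda,\mu)$-smooth objectives and every fixed row sparsity $d\ge2$, every randomized algorithm has competitive ratio at least $n^{\theta_d(k)-o(1)}$.*

▶ **Theorem 2.** *(Informal) For the same objectives and arbitrary row sparsity, a deterministic algorithm with unrestricted running time is $n^\theta\operatorname{polylog}(n)$-competitive.*

Theorem 1 holds however close $(\lambda,\mu)$ is to the parameters $(1,0)$ of linear functions. It refutes the statement in [15] quoted above. It does not contradict the guarantee of [11], but shows that the monotone-gradient assumption in their Definition 3 cannot be removed.

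**Example.** The parameters $(\lambda,\mu)=(2,1/2)$ give $k=2$ and $\theta_d(k)=\frac{2d-2}{3d-2}$. Constraints of the form $x_e+x_{e'}\ge1$ force a ratio of $n^{1/2-o(1)}$. Over all sparsities, the optimal ratio is $n^{2/3\pm o(1)}$.

**Techniques.** Taking a maximum of many linear functions is a standard way to build a hard objective. Smoothness is an obstacle here: when many of the functions tie, adding almost any resource raises the maximum. A soft maximum resolves the ties, but it is inaccurate on small sets, which again breaks smoothness. We use a nested sequence of soft maxima in which each term pays for the error of the next.

The algorithm exploits the same obstacle. Smoothness bounds the cost of a solution by the cost of a small random sample of it. It is therefore enough to control the gradients at small sets, and there are relatively few of those.

### 1.3 Related work

The primal-dual method for linear covering is due to [6]. It was extended to convex objectives with monotone gradients in [2], to sums of $\ell_q$-norms in [13], and to convex covering with predictions in [8]. Our update rule is the gradient-scaled rule of [2], applied to an auxiliary potential.

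The closest lower bounds for fractional covering are those of [1, 2]. They are polylogarithmic for norm objectives and, like [3], use an adversary that walks through a tree. We borrow this idea. Recursive constructions were used for polynomial online lower bounds in [5].

Three recent negative results concern neighbouring questions. [10] exhibited norms with no good supermodular approximation, which limits one technique. [9] used codes to prove an $\exp(\Omega(\sqrt{\log n}))$ bound for online covering with submodular costs and no smoothness assumption. [7] proved a polynomial bound for integral online set cover, whose fractional version has a logarithmic ratio. To our knowledge, no polynomial lower bound was known for fractional covering with fixed smoothness parameters.

## 2 Preliminaries

**Multilinear extension.** We write $T\sim x$ for a random set containing each resource $e$ independently with probability $x_e$. Let $\Delta_ef(T)=f(T\cup\{e\})-f(T\setminus\{e\})$. Then
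$$F(x)=\mathbb E_{T\sim x}f(T),\qquad \nabla_eF(x)=\mathbb E_{T\sim x}\Delta_ef(T).$$
We write $x(S)=\sum_{e\in S}x_e$, and $x\vee y$ for the coordinate-wise maximum.

▶ **Definition 3** ([15]). *The objective is* single-point $(\lambda,\mu)$-smooth *if $\sum_{e\in S}\nabla_eF(x)\le\lambda f(S)+\mu F(x)$ for all $S\subseteq\mathcal E$ and $x\in[0,1]^{\mathcal E}$.*

Local smoothness in [11, Definition 2] asks instead that $\sum_{e\in S}\nabla_eF(x^e)\le\lambda f(S)+\mu F(\bigvee_{e\in S}x^e)$ for arbitrary points $x^e$.

By averaging over $T\sim x$, Definition 3 is equivalent to
$$\sum_{e\in S}\Delta_ef(T)\le\lambda f(S)+\mu f(T)\qquad\forall S,T\subseteq\mathcal E.\tag{1}$$
By averaging over $S\sim y$, it implies
$$\langle\nabla F(x),y\rangle\le\lambda F(y)+\mu F(x)\qquad\forall x,y\in[0,1]^{\mathcal E}.\tag{2}$$

**Parameters.** We set $\sigma=\mu/(k-1)\in(0,1)$. Thus $\lambda=\sigma^{1-k}$ and $\mu=(k-1)\sigma$.

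**Chernoff bound.** If $Z$ is a sum of independent indicators and $r\ge6\,\mathbb EZ$, then $\Pr[Z\ge r]\le2^{-r}$ [12, Theorem 4.4].

## 3 Lower Bound for Sparse Covering Constraints

**Parameters.** Fix $d\ge2$ and $p\in(1,k)$, and let $h=d-1$. Define
$$\lambda'=\sigma^{1-p}\in(1,\lambda),\qquad \mu'=(p-1)\sigma<\mu.$$
Choose $\delta\in(0,1)$ so small that $(1-\delta)^p>\delta$ and
$$\kappa:=\frac{\exp(\delta)(1+\delta)^p}{(1-\delta)^p-\delta}\quad\text{satisfies}\quad\kappa\lambda'+\delta\exp(\delta)\le\lambda,\quad\kappa\mu'\le\mu.\tag{3}$$
Let $L$ be large. In this section, hidden constants may depend on all the preceding parameters, but not on $L$. For $1\le i\le d$, put
$$L_i=\big\lceil L^{(p-1)^{1-i}}\big\rceil,\qquad P_i=L_1\cdots L_i.$$
Let $M=P_d$ and $m=P_hM$. Comparing exponents of $L$ gives
$$L^{1-p}P_{i+1}^{\,p-1}=\Theta(P_i)\qquad(1\le i\le h).\tag{4}$$

**Resources.** Take an ordered tree of depth $h$ in which every node at depth $i-1$ has $L_i$ children. It has $P_h$ leaves, and at most $2P_i$ nodes at depths $1,\dots,i$. For a leaf $v$, let $v_i$ be its ancestor at depth $i$, with $v_h=v$.

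A resource is a tuple $(v,j,c,\gamma)$ consisting of a leaf $v$, an index $j\in[M]$, a colour $c\in[d]$, and a tag $\gamma\in[L_1]\times\dots\times[L_h]$. Hence $n=dP_h^2P_d$.

**Constraints.** A *colouring* $\omega$ assigns a colour in $[d]$ to every non-root node. For each $(v,j,i)$, we will fix a hash function $\chi_{v,j,i}$ from lists of colours to $[L_i]$. Let $\gamma_i(\omega,v,j)$ be its value on the list of colours of the left siblings of $v_i$.

The input $I_\omega$ visits the leaves from left to right. At leaf $v$, it releases the constraints
$$\sum_{c\in[d]}x_{(v,\,j,\,c,\,\gamma(\omega,v,j))}\ge1\qquad(j\in[M]).$$
In total there are $m$ constraints, with disjoint supports of size $d$.

Since $h<d$, some colour is missing from $\omega(v_1),\dots,\omega(v_h)$. Let $X(\omega)$ contain, from each constraint at each leaf $v$, the resource with the smallest missing colour. This is a feasible set of size $m$. For $0\le i\le h$, also define
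$$Y_i(\omega)=\{(v,j,c,\gamma):\ c=\omega(v_l)\text{ and }\gamma_l=\gamma_l(\omega,v,j)\text{ for all }1\le l\le i\}.$$
Then $\mathcal E=Y_0(\omega)\supseteq\dots\supseteq Y_h(\omega)$, and $Y_i(\omega)$ depends only on the colours at depths $1,\dots,i$.

The next two lemmas show that the offline solution nearly avoids these sets, while an online solution cannot.

▶ **Lemma 4.** *For large $L$, the hash functions can be chosen so that $|X(\omega')\cap Y_i(\omega)|\le6\cdot2^i\,m/P_i$ for all $\omega,\omega'$ and $1\le i\le h$.*

**Proof.** Choose all hash values independently and uniformly. Fix $\omega$, $\omega'$ and $i$. Give a node $u$ at depth $l$ the following weight:

- $w(u)=0$ if $\omega(u)=\omega'(u)$;
- $w(u)=1$ if $u$ is the leftmost among its siblings at which the colourings differ;
- $w(u)=1/L_l$ otherwise.

The children of any node have total weight at most 2.

Consider the resource of $X(\omega')$ indexed by $(v,j)$. Its colour differs from every $\omega'(v_l)$. It can therefore lie in $Y_i(\omega)$ only if, for all $l\le i$, we have $\omega(v_l)\ne\omega'(v_l)$ and $\gamma_l(\omega,v,j)=\gamma_l(\omega',v,j)$. This has probability at most $\prod_{l\le i}w(v_l)$.

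Summing over $(v,j)$, the expected size of the intersection is at most $2^i(P_h/P_i)M=2^im/P_i$. Different pairs $(v,j)$ use independent hash functions. By the Chernoff bound, the claimed inequality fails with probability at most $2^{-M}$.

There are at most $h\,d^{4P_h}$ triples $(\omega,\omega',i)$. Since $M=L_dP_h$ and $L_d\to\infty$, a union bound completes the proof. ◀

We fix such hash functions. They are known to the algorithm.

▶ **Lemma 5.** *Let $\omega$ be a uniformly random colouring. The final solution $x$ of any online algorithm on $I_\omega$ satisfies $\mathbb E\,x(Y_h(\omega))\ge m/d^h$.*

**Proof.** Fix a leaf $v$. The constraints released up to and including $v$ depend only on the colours of nodes whose leaves all precede $v$. In particular, they do not depend on $\omega(v_1),\dots,\omega(v_h)$.

Condition on all other colours and on the random bits of the algorithm. This fixes the constraints at $v$ and the solution just after they are served. That solution has total mass at least $M$ on their resources. Such a resource, of colour $c$, lies in $Y_h(\omega)$ exactly when $\omega(v_1)=\dots=\omega(v_h)=c$. This has probability $d^{-h}$. Coordinates never decrease, so summing over the leaves proves the lemma. ◀

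**Objective.** For $0\le i\le h$ and $x\ge0$, define a maximum and a soft maximum:
$$N_i(x)=\max_\omega x(Y_i(\omega)),\qquad g_i(x)=\frac1\delta\ln\mathbb E_\omega\exp\big(\delta\,x(Y_i(\omega))\big).$$
The function $g_i$ is convex and non-decreasing, and $g_i(0)=0$. Moreover, $g_0=N_0\ge N_1\ge\dots\ge N_h$.

For $1\le i\le h$, put $\rho_i=2P_i\ln(d)/\delta^2$, and let $\rho_{h+1}=\infty$. Each possible value of $Y_i(\omega)$ has probability at least $d^{-2P_i}$, so
$$N_i(x)-\delta\rho_i\le g_i(x)\le N_i(x)\qquad(1\le i\le h).\tag{5}$$

Let $\varphi_0(t)=t$. For $1\le i\le h$, define $\varphi_i$ by
$$\varphi_i(0)=0,\qquad\varphi_i'(t)=p\,\alpha_i\min\{t,\rho_{i+1}\}^{p-1},\qquad\alpha_i=\delta^i\rho_1^{1-p}=\Theta(L^{1-p}).$$
Thus $\varphi_i(t)=\alpha_it^p$ up to $\rho_{i+1}$, and $\varphi_i$ continues along its tangent from there. Identifying sets with their characteristic vectors, we define the objective $f$ and a comparison function $\bar f$:
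$$f(S)=\sum_{i=0}^h\varphi_i(g_i(S)),\qquad\bar f(S)=\sum_{i=0}^h\varphi_i(N_i(S)).$$
The function $f$ is non-decreasing, $f(\emptyset)=0$, and $|S|\le f(S)\le\bar f(S)$. The following elementary facts are proved in Appendix A.

▶ **Lemma 6.** *For large $L$, all $0\le i\le h$ and all $s,t\ge0$:*

- *(a) $\varphi_i'(t)\,s\le\lambda'\varphi_i(s)+\mu'\varphi_i(t)$;*
- *(b) $\varphi_i((1-\delta)t)\ge(1-\delta)^p\varphi_i(t)$;*
- *(c) $\varphi_i(t)\le\delta\,\varphi_{i-1}(t)$ if $i\ge1$ and $t\le\rho_i$;*
- *(d) $\varphi_i'(t+1)\le(1+\delta)^p\varphi_i'(t)+\delta/d$.*

▶ **Lemma 7.** *For large $L$, the objective $f$ is single-point $(\lambda,\mu)$-smooth.*

**Proof. Comparing $f$ and $\bar f$.** At any set and for every $i\ge1$, we claim that
$$\varphi_i(g_i)\ge(1-\delta)^p\varphi_i(N_i)-\delta\,\varphi_{i-1}(N_{i-1}).$$
If $N_i\ge\rho_i$, then $g_i\ge(1-\delta)N_i$ by (5), and Lemma 6(b) applies. Otherwise, the right-hand side is at most 0, by Lemma 6(c) and $N_i\le N_{i-1}$. Summing over $i$ and using $g_0=N_0$ gives
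$$f\ge\big((1-\delta)^p-\delta\big)\bar f.\tag{6}$$

**Bounding the marginals.** Fix $S$, $T$ and $i$. The derivative $q_e=\nabla_eg_i(\mathbf 1_T)$ is the probability that $e\in Y_i(\omega)$ when $\omega$ is drawn with weight proportional to $\exp(\delta|T\cap Y_i(\omega)|)$. Therefore $\sum_{e\in S}q_e\le N_i(S)$.

Changing one coordinate by at most 1 changes these probabilities by a factor of at most $\exp(\delta)$. Hence, on the segment from $\mathbf 1_{T\setminus\{e\}}$ to $\mathbf 1_{T\cup\{e\}}$, we have $\nabla_eg_i\le\exp(\delta)q_e$ and $g_i\le N_i(T)+1$. Integrate the derivative of $\varphi_i\circ g_i$ along this segment, and sum over $e\in S$ and over $i$. This yields
$$\begin{aligned}\sum_{e\in S}\Delta_ef(T)&\le\exp(\delta)\sum_{i=0}^h\varphi_i'\big(N_i(T)+1\big)\,N_i(S)\\&\le\exp(\delta)\Big[(1+\delta)^p\big(\lambda'\bar f(S)+\mu'\bar f(T)\big)+\delta|S|\Big]\\&\le\big(\kappa\lambda'+\delta\exp(\delta)\big)f(S)+\kappa\mu'f(T).\end{aligned}$$
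The second line uses Lemma 6(d), Lemma 6(a) and $N_i(S)\le|S|$. The third uses (6). By (3), inequality (1) holds. ◀

▶ **Theorem 1.** *Fix $\lambda>1$, $0<\mu<1$, an integer $d\ge2$, and $\varepsilon>0$. For every sufficiently large $n$, there is a non-decreasing single-point $(\lambda,\mu)$-smooth objective on $n$ resources for which every randomized online algorithm has competitive ratio at least $n^{\theta_d(k)-\varepsilon}$. The constraints have 0/1 coefficients and pairwise disjoint supports of size $d$.*

**Proof.** Use the construction above, which is smooth by Lemma 7.

**Offline cost.** We have $\mathcal O(I_\omega)\le\bar f(X(\omega))$, and we bound the terms of this sum separately.

- The term $i=0$ equals $m$.
- For $1\le i<h$, the slope of $\varphi_i$ is at most $p\,\alpha_i\rho_{i+1}^{p-1}=O(P_i)$ by (4). Lemma 4 gives $N_i(X(\omega))=O(m/P_i)$. The term is thus $O(m)$.
- For $i=h$, Lemma 4 gives $N_h(X(\omega))=O(M)$. By (4), the term is $O(\alpha_hM^p)=O(P_hM)=O(m)$.

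Hence $\mathcal O(I_\omega)=O(m)$ for every $\omega$.

**Online cost.** Let $\omega$ be uniform. By Lemma 5 and (5),
$$\mathbb E\,g_h(x)\ge m/d^h-\delta\rho_h=\Omega(m),$$
because $\rho_h=O(m/M)$. The function $\varphi_h\circ g_h=\alpha_hg_h^p$ is convex, so Jensen's inequality gives $F(x)\ge\alpha_hg_h(x)^p$. Applying Jensen's inequality again, and then (4),
$$\mathbb E\,F(x)=\Omega(\alpha_hm^p)=\Omega\big(m\cdot\alpha_hM^{p-1}\cdot P_h^{p-1}\big)=\Omega(mP_h^p).$$

**Ratio.** Some input $I_\omega$ therefore forces the ratio $\Omega(P_h^p)$. Since $n=dP_{d-1}^2P_d$, this is $\Omega(n^{\theta_d(p)})$. The function $\theta_d$ is continuous, so we may take $p$ close enough to $k$ that $\theta_d(p)>\theta_d(k)-\varepsilon$. Finally, every large $n$ is within a constant factor above the size of some such construction. We pad it with resources that do not affect $f$. ◀

## 4 A Matching Algorithm

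In this section, $f$ is any single-point $(\lambda,\mu)$-smooth objective and $n\ge3$. Hidden constants depend only on $\lambda$ and $\mu$. We first show that $F$ grows at most like a polynomial of degree $k$.

▶ **Lemma 8.** *Let $x,y\in[0,1]^{\mathcal E}$ and $0<s\le1$. Then:*

- *(a) $F(x\vee y)\le3\big(F(x)+\lambda F(y)\big)$;*
- *(b) $F(x)\le(\sigma s)^{-k}F(sx)$;*
- *(c) a union of $D$ sets, each of cost at most $B$, has cost at most $3\lambda(D/\sigma)^kB$.*

**Proof.** (a) Let $u=(x\vee y)-x$, so that $u\le y$. By (2),
$$\tfrac{d}{dt}F(x+tu)\le\lambda F(y)+\mu F(x+tu).$$
Integrate over $[0,1]$ and use $\exp(\mu)<3$.

(b) Let $\psi(t)=F(tx)/t^k$ for $0<t\le1$. Apply (2) at the point $tx$ in the direction $\sigma tx$, and divide by $\sigma t^k$. This gives $t\psi'(t)+k\psi(t)\le\psi(\sigma t)+(k-1)\psi(t)$, that is,
$$(t\psi(t))'\le\psi(\sigma t).$$
Put $K=(\sigma s)^{-k}F(sx)$. Since $F$ is non-decreasing, $\psi\le K$ on $[\sigma s,s]$. Suppose that $\psi\le K$ on $[\sigma s,r]$ for some $r\ge s$. For $s\le t\le\min\{1,r/\sigma\}$, integration gives $t\psi(t)\le sK+(t-s)K$, so $\psi(t)\le K$. After finitely many such extensions, we obtain $\psi(1)\le K$.

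(c) Let $z$ be the average of the $D$ characteristic vectors. Averaging Definition 3 over the sets gives $\frac d{dt}F(tz)\le\lambda B+\mu F(tz)$. Hence $F(z)\le3\lambda B$. The union $U$ satisfies $\mathbf 1_U/D\le z$, so (b) with $s=1/D$ completes the proof. ◀

**Algorithm.** Set $\beta=\min\{k-1,k/2\}$ and, in this section, $m=n^{k/(k+\beta)}$. Then
$$(n/m)^k=m^\beta=n^\theta.$$
Choose the sample size $\rho=\lceil(k+1)\log_2n\rceil$ if $k\le2$, and $\rho=\lceil\sqrt m+(k+1)\log_2n\rceil$ otherwise.

We describe one *phase*, during which a known budget $B>0$ bounds the offline optimum. The phase begins by buying a set $U$ that contains all but at most $m$ resources of every set of cost at most $B$. It then maintains a vector $y$ supported on $V=\{e\notin U:f(\{e\})\le B\}$.

Let $\mathcal T$ be the family of subsets of $V$ of size at most $\rho$, so that $|\mathcal T|\le(n+1)^\rho$. Define
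$$\ell_T(y)=\frac{\sum_{e\in V}\Delta_ef(T)\,y_e}{\lambda B+\mu f(T)},\qquad\Psi(y)=\frac1{|\mathcal T|}\sum_{T\in\mathcal T}\exp\Big(\frac{\ell_T(y)}{2\ln n}\Big),\qquad\Phi(y)=\frac{y(V)}m+\Psi(y).$$
The potential $\Phi$ has a positive and monotone gradient on $V$, even if $F$ does not.

**Algorithm 1** One phase with budget $B$. Its current solution is $\mathbf 1_U\vee y$.

1. Set $U\leftarrow\emptyset$. While some set $S$ has $f(S)\le B$ and $|S\setminus U|>m$, set $U\leftarrow U\cup S$.
2. Set $y_e\leftarrow1/n$ for every $e\in V$.
3. For each new constraint $\sum_ea^t_ex_e\ge1$, run the following in continuous time $\tau$ for as long as $\mathbf 1_U\vee y$ violates it:
   - Let $A=U\cup\{e:y_e=1\}$ and $b_e=a^t_e\big/\big(1-\sum_{e'\in A}a^t_{e'}\big)$.
   - For every $e\in V\setminus A$, increase $y_e$ at rate $\dot y_e=b_ey_e/\nabla_e\Phi(y)$.

▶ **Lemma 9.** *Algorithm 1 satisfies each constraint in finite time. Throughout the phase, $y(V)\le4m\ln n$ and $\ell_T(y)\le R$ for all $T\in\mathcal T$, where*
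$$R:=2\ln n\cdot\ln\big(8(n+1)^\rho\ln n\big)=O(\rho\log^2n).$$

**Proof.** Consider any moment $\tau$ of the phase. Let $S^*$ be optimal for the constraints released so far, and let $S=S^*\setminus U$. Then $S\subseteq V$ and $|S|\le m$. By (1), $\ell_T(\mathbf 1_S)\le1$ for every $T$.

Whenever $y$ has been increasing, feasibility of $S^*$ has ensured that
$$1\le\sum_{e\in S\setminus A}b_e=\sum_{e\in S}\nabla_e\Phi(y)\,\frac{\dot y_e}{y_e}.$$
Each $y_e$ stays in $[1/n,1]$, and $\nabla\Phi$ is monotone. Integration up to time $\tau$ therefore gives
$$\tau\le\ln n\sum_{e\in S}\nabla_e\Phi(y)\le\ln n+\tfrac12\Psi(y).$$
Since $\Psi$ is bounded on the cube, each constraint is satisfied in finite time.

While a constraint is violated, $\dot\Phi=\sum_{e\in V\setminus A}b_ey_e<1$. Every $e\in V$ has $\ell_T(\mathbf 1_{\{e\}})\le1$ by (1). So the initial vector has $\ell_T\le1$ for all $T$, and its potential is at most 3. It follows that $\Phi(y)\le3+\tau$, and thus
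$$\frac{y(V)}m+\frac12\Psi(y)\le3+\ln n\le4\ln n.$$
Both bounds follow. ◀

▶ **Lemma 10.** *The solution of a phase costs $O(n^\theta\log^{2k+1}n)\,B$.*

**Proof.** The set $U$ is a union of at most $n/m$ sets of cost at most $B$. By Lemma 8(c), $f(U)=O(n^\theta)B$. By Lemma 8(a), it remains to bound $F(y)$.

Let $s=\min\{1/R,\ \rho/(24m\ln n)\}$ and $0\le t\le s$. We have
$$\frac d{dt}F(ty)=\mathbb E_{T\sim ty}\sum_{e\in V}\Delta_ef(T)\,y_e.$$
If $|T|\le\rho$, Lemma 9 bounds the inner sum by $R(\lambda B+\mu f(T))$. In every case, the inner sum is at most $nf(V)=O(n^{k+1})B$, by Lemma 8(c). Since $\mathbb E|T|\le\rho/6$, the event $|T|>\rho$ has probability at most $2^{-\rho}\le n^{-k-1}$. Hence
$$\frac d{dt}F(ty)\le O(RB)+R\,F(ty).$$
As $sR\le1$, integration gives $F(sy)=O(sRB)$. Lemma 8(b) then yields $F(y)=O(s^{1-k}R)\,B$.

If $k\le2$, then $R=O(\log^3n)$ and $1/s=O(m)$, so $F(y)=O(m^{k-1}\log^3n)B$. If $k>2$, then both $R$ and $1/s$ are $O(\sqrt m\log^2n)$, so $F(y)=O(m^{k/2}\log^{2k}n)B$. In both cases the power of $m$ is $m^\beta=n^\theta$. ◀

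▶ **Theorem 2.** *Fix $\lambda>1$ and $0<\mu<1$. For non-decreasing single-point $(\lambda,\mu)$-smooth objectives with $f(\emptyset)=0$ and arbitrary covering constraints, there is a deterministic $O(n^\theta\log^{2k+1}n)$-competitive fractional algorithm. No bound on its running time is claimed.*

**Proof.** After each arrival, compute the current offline optimum. While it is 0, buy an optimal set. By Lemma 8(a), these purchases together cost 0.

Afterwards, let $B$ be the smallest number of the form $4^j$, $j\in\mathbb Z$, that is at least the optimum. Start a new phase whenever $B$ changes. Output the coordinate-wise maximum of all solutions produced so far, which is feasible and non-decreasing.

Let $B_1<\dots<B_J$ be the budgets, and let $K$ be the factor in Lemma 10. Repeated use of Lemma 8(a) bounds the total cost by
$$\sum_{j=1}^J3^{J-j+1}\lambda KB_j\le3\lambda KB_J\sum_{i\ge0}(3/4)^i\le48\lambda K\cdot\mathcal O(I).\qquad◀$$

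### 4.1 Applications

**Predictions.** We combine the algorithm with an oracle by the standard switching argument, which is discussed in [8].

▶ **Proposition 11.** *Under the assumptions of Theorem 2, there is a $3(1+\lambda)$-consistent and $O(n^\theta\log^{2k+1}n)$-robust algorithm. For every fixed $d\ge2$, every algorithm for this class with row sparsity $d$ has robustness at least $n^{\theta_d(k)-o(1)}$, whatever its consistency.*

**Proof.** For the lower bound, apply Theorem 1 with an oracle that marks every resource.

For the upper bound, simulate the algorithm of Theorem 2 and let $x^t$ be its solution at time $t$. If $Q_t$ satisfies constraint $t$ and $f(Q_t)\le F(x^t)$, replace the current solution by its maximum with $\mathbf 1_{Q_t}$. Otherwise, replace it by its maximum with $x^t$.

Both sequences are non-decreasing, so the final solution is the maximum of at most one vector of each kind. By the selection rule, each of them costs at most $\mathcal P(I)$, and also at most the final cost of the simulation. Lemma 8(a) gives both guarantees. ◀

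**The boundary $\mu=0$.** The polynomial loss needs $\mu>0$. If $f$ is single-point $(\lambda,0)$-smooth, then for arbitrary points $x^e$,
$$\sum_{e\in S}\nabla_eF(x^e)\le\lambda\sum_{e\in S}f(\{e\})=\lambda\sum_{e\in S}\nabla_eF(0)\le\lambda^2f(S).$$
So $F$ is $(\lambda^2,0)$-locally-smooth in the sense of [11, Definition 2], and the logarithmic guarantee of [16] applies.

## 5 Conclusion

For all fixed $\lambda>1$ and $0<\mu<1$, single-point smoothness without monotone gradients gives an optimal competitive ratio of $n^{\theta\pm o(1)}$ over all row sparsities. The exponent changes form at $\lambda\mu=1$.

Two questions remain open. Our upper bound does not use the row sparsity, so we do not know whether $\theta_d(k)$ is the optimal exponent for each fixed $d$. We also do not know whether the exponent $\theta$ can be attained with polynomially many evaluations of $f$.

## Appendix

### A Omitted proof in Section 3

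**Proof of Lemma 6.** The claims for $i=0$ are immediate, since $\lambda'>1$. Let $i\ge1$.

(a) The weighted AM–GM inequality gives
$$p\,t^{p-1}s\le\sigma^{1-p}s^p+(p-1)\sigma t^p=\lambda's^p+\mu't^p.$$
This is the claim for $s,t\le\rho_{i+1}$. Increasing $t$ beyond $\rho_{i+1}$ leaves the left-hand side of (a) unchanged and increases the right-hand side. When $s$ increases beyond $\rho_{i+1}$, the left-hand side has slope $\varphi_i'(t)\le\varphi_i'(s)$, while the right-hand side has slope $\lambda'\varphi_i'(s)$.

(b) For $0<a\le1$, we have $\varphi_i'(at)\ge a^{p-1}\varphi_i'(t)$. Integrating gives $\varphi_i(at)\ge a^p\varphi_i(t)$.

(c) Let $t\le\rho_i$. If $i=1$, then $\varphi_1(t)=\delta(t/\rho_1)^{p-1}t\le\delta t$. If $i\ge2$, then $\varphi_i(t)=\delta\alpha_{i-1}t^p=\delta\varphi_{i-1}(t)$.

(d) If $t\ge1/\delta$, then $t+1\le(1+\delta)t$, so $\varphi_i'(t+1)\le(1+\delta)^{p-1}\varphi_i'(t)$. Otherwise, $\varphi_i'(t+1)\le p\,\alpha_i(1+1/\delta)^{p-1}$. This is at most $\delta/d$ for large $L$, because $\alpha_i\to0$. ◀
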